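# How Much Finer Are Auto-Regressive Features? Minimax Exponents for Zero-Shot RL with Matérn Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-regressive features were introduced into behavioral foundation models so that coarse information about a task could direct the acquisition of finer information. We determine how much precision this can buy for a given number $d$ of features, in the following model. Rewards are Matérn Gaussian fields of smoothness $\nu$ on a $k$-dimensional goal space, and each behavior occupies a set of dimension at most $m$, with $0<m\le k$. Noise-free control from a fixed initial state, with bounded path length, has $m=1$. Reward integrals are exact and computation is unrestricted.

We compute the expected regret of the best encoder in the worst such environment, up to logarithmic factors. It is $d^{-\nu/k}$ for linear features and $d^{-\nu/m}$ for arbitrary $d$-bit task codes. For auto-regressive features it is $d^{-\alpha}$, with

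$$\alpha=\frac{\nu}{m}\cdot\frac{2\nu+2m}{2\nu+\max(k,2m)}.$$

Thus auto-regression improves the minimax exponent whenever $m<k$, and matches arbitrary task codes exactly when $k\le 2m$. The upper bound needs no margin assumption and uses $O(\log d)$ blocks.

## 1 Introduction

Successor features and forward-backward (FB) representations summarize a reward by its correlations with $d$ fixed features, then run a policy indexed by this summary (Borsa et al., 2018; Touati and Ollivier, 2021). Fine spatial detail of the reward is lost in the process.

Cetin, Touati and Ollivier (2024) proposed to let later features depend on earlier correlations, so that the encoder can zoom in on the relevant region. They showed that, on a finite state space, two blocks approximate any continuous task encoding that vanishes at zero. However, the first block in their proof has one coordinate per state. The result therefore does not compare encoders of equal size. Their experiments show moderate gains, notably on precise goal-reaching.

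Here we ask whether zooming improves the rate at which regret decreases with $d$. This is clear enough if the agent only has to find one good location. In control, however, it chooses among exponentially many trajectories. Distant trajectories can be nearly tied, and an encoder that zooms too early selects the wrong one. Our contributions, all for Matérn reward priors, are the following.

- We find the minimax exponent of auto-regressive features over environments with $m$-dimensional behaviors, with upper and lower bounds that match up to logarithms (Theorem 3.2). We also find the exponents of linear features and of arbitrary task codes.

- We show that the comparison changes at $k=2m$. Up to this dimension, auto-regressive features achieve the minimax exponent of arbitrary task codes. Beyond it, they fall short by a power of $d$, whatever the number of blocks.

- We give a coarse-to-fine encoder with a guarantee in every finite episodic environment, noisy or not (Theorem 3.3). Its features are local polynomials. The main tool is a lemma showing that one can commit to a small region at little cost, even among many near-ties (Lemma A.2).

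## 2 Preliminaries: Notation, Reward Prior, Task Encodings

**Environments, behaviors.** An environment is a finite reward-free Markov decision process with an initial distribution and an episode length $T$. Rewards depend on the state through a map $\phi\colon S\to G=[0,1)^k$ to a goal space, as in Appendix A of Cetin et al. (2024). The *behavior* of a policy $\pi$ is the probability measure

$$\mu_\pi=\frac1T\sum_{t=1}^T \operatorname{Law}(\phi(s_t)).$$

Its return for reward $r$ is $\langle r,\mu_\pi\rangle=\int r\,d\mu_\pi$. Let $\mathcal K$ be the finite set of behaviors of deterministic time-dependent policies. All other behaviors lie in its convex hull. No bound below depends on $T$ or on the numbers of states and actions.

**Reward prior.** The reward is the centered stationary Gaussian field on $\mathbb R^k$ with spectral density $(1+|\cdot|^2)^{-\beta}$, where $\beta=\nu+k/2$ and $\nu>0$. This is the Matérn field of smoothness $\nu$. Its Cameron–Martin space is $H^\beta(\mathbb R^k)$, with norm denoted $\|\cdot\|$.

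**Task encodings.** An *auto-regressive encoder* of dimension $d$ computes

$$z_i=\langle r,B_i(z_1,\dots,z_{i-1})\rangle,\qquad i=1,\dots,d,$$

where each $B_i$ is a finite signed measure on $G$ that depends measurably on its arguments. This is the formula $z_i=\mathbb E_\rho[r\,B_i(\cdot,z_{<i})]$ with the data distribution $\rho$ absorbed into $B_i$. Our constructions can be implemented with any $\rho$ that charges every point of $\phi(S)$ (Appendix A.5).

The encoder has $J$ *blocks* if its coordinates form $J$ consecutive groups, with the features of each group depending only on earlier groups. A *linear encoder* has one block. A *$d$-bit code* is any measurable map from rewards to $\{0,1\}^d$. We count bits in this last case because one unconstrained real number could name the optimal policy.

In all three cases, a decoder assigns a policy $\pi_z$ to each $z$. The *regret* is

$$\mathbb E\Big[\max_{\mu\in\mathcal K}\langle r,\mu\rangle-\langle r,\mu_{\pi_z}\rangle\Big].$$

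The best decoder optimizes the posterior mean reward (Ollivier, 2025b), so we may assume that it selects an element of $\mathcal K$.

**Conventions.** Cubes are half-open dyadic subcubes of $G$. The side of $Q$ is $\ell(Q)$, and $3Q$ is the concentric cube of side $3\ell(Q)$. Constants $c,C>0$ depend only on $k,\nu$ and, where these appear, on $m,C_0$.

## 3 The Power and the Limits of Auto-Regressive Features

### 3.1 Three Exponents

**Intuition: resolving a behavior, and breaking ties.** The following heuristic explains the exponent. Suppose a behavior spreads its mass over $N$ cubes of side $\ell=N^{-1/m}$. Once these cubes are known, about $N$ features resolve its return to precision $\ell^\nu=N^{-\nu/m}$.

The encoder must also decide which cubes to use. Among $e^{cN}$ unrelated behaviors, the best few are separated by only about $\ell^\nu/N$. Unobserved detail at scale $\delta$ moves each return by about $\delta^\nu/\sqrt N$. Breaking the ties therefore requires $\delta=\ell N^{-1/(2\nu)}$, which costs $N^{1+k/(2\nu)}$ features. With fewer features, the regret is at least about $N^{-1-\nu/m}$. The exponent $\alpha$ is the smaller of the two resulting exponents.

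**Formal statement.**

**Definition 3.1.** An environment has *behavior dimension $m$ with constant $C_0$* if, for every $j\ge0$, every $\mu\in\mathcal K$ charges at most $C_02^{jm}$ cubes of side $2^{-j}$.

The condition concerns each behavior separately, and together the behaviors may fill $G$. Every environment satisfies it with $m=k$. Suppose the dynamics and initial state are deterministic, and $\sum_t|\phi(s_{t+1})-\phi(s_t)|\le L$ on every trajectory. Cutting a trajectory into pieces of length $2^{-j}$ then shows that $m=1$ works, with $C_0=2^k(L+1)$.

For each type of encoder, let $\mathcal R(d)$ be the supremum, over environments satisfying Definition 3.1, of the infimum of the regret over encoders and decoders of size $d$. The encoder may depend on the environment.

**Theorem 3.2.** *Let $\nu>0$, $0<m\le k$, and let $C_0$ exceed a constant depending on $k$ and $\nu$. Under the Matérn prior, for all $d\ge2$, and up to factors $C(\log d)^{C}$ in both directions,*

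$$\mathcal R_{\rm linear}(d)\asymp d^{-\nu/k},\qquad \mathcal R_{\rm AR}(d)\asymp d^{-\alpha},\qquad \mathcal R_{\rm bits}(d)\asymp d^{-\nu/m},$$

*where*

$$\alpha=\min\left\{\frac\nu m,\ \frac{2\nu(\nu+m)}{m(2\nu+k)}\right\}.$$

*The auto-regressive upper bound uses $O(\log d)$ blocks. All lower bounds hold in deterministic environments with one initial state and two actions. For $m=1$, these environments have bounded path length.*

This value of $\alpha$ is the one in the abstract. It exceeds $\nu/k$ if and only if $m<k$, and equals $\nu/m$ if and only if $k\le2m$.

### 3.2 A Coarse-to-Fine Encoder for Every Environment

The upper bound comes from a statement that needs no dimension assumption. For $0<\tau\le1$, define

$$\mathcal N(\tau)=\max_{\mu\in\mathcal K}\sum_Q\min\Big\{1,\frac{\ell(Q)^\nu\mu(3Q)}{\tau}\Big\},$$

where the sum is over cubes of all sizes. Roughly, this counts the cubes whose detail can change the return of one behavior by $\tau$. The function $\mathcal N$ is nonincreasing and at least $1$.

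**Theorem 3.3.** *Consider any finite episodic environment, with the Matérn prior. Let $\tau_*,\varepsilon\in(0,1)$ satisfy $\tau_*\mathcal N(\tau_*)\le\varepsilon$. Put $\Lambda=\lceil A\log(2/\tau_*)\rceil$, where $A$ is a large constant depending on $k,\nu$. For each integer $1\le J\le\Lambda$, there is an auto-regressive encoder with $J+1$ blocks, regret at most $C\varepsilon\sqrt\Lambda$, and dimension*

$$d\le\Lambda^C\,\tau_*^{-k/(\nu J)}\max_{\tau_*\le\tau\le1}\ \mathcal N(\tau)\Big(1+\frac{\tau\mathcal N(\tau)}{\max(\tau,\varepsilon)}\Big)^{k/(2\nu)}.\tag{1}$$

For $J=\Lambda$, the factor $\tau_*^{-k/(\nu J)}$ is bounded.

The encoder maintains a set of active cubes. Each block measures the polynomial moments of the reward on a finer mesh inside them. The encoder then selects a new active set, of prescribed size, that is most likely to support a near-optimal behavior.

**Corollary 3.4.** *Under the Matérn prior, auto-regressive encoders of dimension $d\ge2$ achieve the following.*

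1. *With behavior dimension $m>0$ and a fixed number $J+1$ of blocks, regret $d^{-\alpha+O(1/J)}$ as $d\to\infty$.*
2. *With behavior dimension $0$, regret at most $C\exp(-d^c)$.*
3. *Suppose every behavior has the form $(1-\eta)\mu'+\eta\mu''$, where $\mu'$ satisfies the condition of Definition 3.1 with $m>0$ and $\mu''$ is any probability measure. Then $O(\log d)$ blocks give regret at most $C(\log d)^C\big(d^{-\alpha}+\eta\, d^{-\nu/k}\big)$.*

The proofs are in Appendices A and B.

## 4 Evaluation of the Rates

### 4.1 Noise-Free Control

For single trajectories ($m=1$) and smoothness $\nu=3/2$, Theorem 3.2 gives the following exponents. Larger is better.

| Goal dimension $k$ | Linear | Auto-regressive | Arbitrary code |
|---|---|---|---|
| 2 | $3/4$ | $3/2$ | $3/2$ |
| 3 | $1/2$ | $5/4$ | $3/2$ |
| 10 | $3/20$ | $15/26$ | $3/2$ |

In the plane, auto-regression doubles the exponent and reaches the limit for arbitrary codes. In higher dimension it multiplies the exponent by a factor that tends to $2+2\nu$. The exponent itself still tends to zero as $k\to\infty$, unlike that of arbitrary codes.

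### 4.2 Discussion

**Reaching tasks and transients.** A policy that moves to a target and stays there has a zero-dimensional behavior, apart from its transient. If transients take a fraction $\eta$ of the episode, Corollary 3.4(3) applies with arbitrarily small $m>0$, whatever the initial distribution. The linear upper bound is then multiplied by $\eta$, up to logarithms and a rapidly decaying term. This is compatible with the gains reported by Cetin et al. (2024) on reaching tasks, but we do not claim that it explains them.

**Limitations.** The results concern what an encoder can represent. We do not show that the FB training loss finds our features, and selecting the active cubes may be computationally expensive. Reward integrals are exact, and our features are discontinuous in $z$. The lower bounds use constructed environments that depend on $d$, so a particular environment may be easier for every type of encoder.

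## 5 Related Work

Ollivier (2025a) identifies optimal linear features under strong policy regularization. Ollivier (2025b) studies the expected zero-shot return under Gaussian and other priors; our regret is his criterion, in episodic form. Zheng et al. (2026) show that exact FB representations need full rank. These works do not give rates for auto-regressive encoders.

The closest results concern maximizing a Gaussian field over *points*, which is a case of behavior dimension $0$. De Freitas et al. (2012) obtain a nearly exponential rate for smooth fields with a nondegenerate maximum. For Brownian motion, Calvin et al. (2017) obtain a superpolynomial rate, and Grill et al. (2018) reach accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ evaluations on average. Corollary 3.4(2) is of this kind. The new phenomena here occur for $m>0$, where rates are polynomial and exponentially many candidates compete. For approximating a linear operator under a Gaussian prior, adaptivity does not help (Wasilkowski and Woźniakowski, 1984).

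Several proof ideas are borrowed. Piecewise polynomials on a mesh adapted to a measure go back to Birman and Solomjak (1967). Lemma A.1 is a relative of the isolation lemma (Mulmuley et al., 1987), and its counting step resembles the witness arguments of Moitra and O'Donnell (2012). The greedy fingerprints in Lemma A.2 follow the container method of Kleitman and Winston (1982). The environment of Appendix B.3 is modeled on the random energy model (Derrida, 1981).

## 6 Conclusions

Under Matérn priors, auto-regressive features improve the minimax regret exponent whenever individual behaviors have lower dimension than the goal space. They attain the exponent of arbitrary task codes precisely when the goal dimension is at most twice the behavior dimension. Beyond that threshold, the cost of separating nearly tied behaviors determines the rate.

## Appendix A. Upper Bounds: Tools and Proofs

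### A.1 Standard Facts and Notation

**(F1) Conditioning.** Given the output of an auto-regressive encoder, $r$ has the Gaussian law it would have if the realized features had been fixed in advance. This follows by induction on the features. The posterior variance of $\langle r,\mu\rangle$ is the supremum of $\langle f,\mu\rangle^2$ over functions $f$ with $\|f\|\le1$ that all these features annihilate.

**(F2) Shifts.** For nonzero $f\in H^\beta$, $u>0$ and any measurable set $E$, the Cameron–Martin formula gives

$$\Pr(r\in E)\le e^{u+\|f\|^2/2}\Pr(r-f\in E)+e^{-u^2/(2\|f\|^2)}.$$

**(F3) Concentration.** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$, in a given direction, with probability at most $e^{-t^2/(2L^2)}$. A maximum of jointly Gaussian variables, with arbitrary means and variances at most $\sigma^2$, is such a function with $L=\sigma$. Also, $\mathbb E\sup_G|r|^2\le C$.

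**(F4) Local polynomials.** Let $\mathcal P$ be the space of polynomials of degree less than $\beta$, and let $\operatorname{proj}_Q$ be the $L^2(Q)$ projection onto it. Let $|f|_Q$ be the order-$\beta$ Sobolev–Slobodeckij seminorm on $Q$. The Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding and scaling give

$$\sup_Q|f-\operatorname{proj}_Qf|\le C\ell(Q)^\nu|f|_Q.$$

Moreover, $\sum_Q|f|_Q^2\le C\|f\|^2$ over any family of disjoint cubes.

After rescaling $Q$ to the unit cube, the first bound also holds in a Hölder norm of exponent $\min(\nu,1)/2$. So the rescaled fields $\ell(Q)^{-\nu}(r-\operatorname{proj}_Qr)$ have uniformly bounded variances and uniformly Hölder increments in $L^2$. Dudley's entropy bound (Ledoux and Talagrand, 1991) and (F3) then give, for any $n$ cubes,

$$Z:=\max_Q\ \ell(Q)^{-\nu}\sup_Q|r-\operatorname{proj}_Qr|,\qquad \mathbb EZ\le C\sqrt{\log(n+1)}.\tag{2}$$

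**(F5) Bumps.** Let $\psi_i$ be translates, with disjoint supports, of a fixed smooth compactly supported function shrunk to scale $\ell\le1$. Then $\|\sum_it_i\ell^\nu\psi_i\|\le C|t|_2$. This follows by interpolating between $L^2$ and an integer-order Sobolev space.

**Notation for Theorem 3.3.** Fix a smooth $\psi$ with $\mathbf 1_{[0,1]^k}\le\psi\le\mathbf 1_{(-1,2)^k}$ and compact support. Let $f_Q$ be its copy on $Q$, multiplied by $\ell(Q)^\nu$, so that $\|f_Q\|\le C$. Put

$$a_Q(\mu)=\langle f_Q,\mu\rangle,\qquad \mathcal T_\tau(\mu)=\{Q:a_Q(\mu)\ge\tau\}.$$

Then $\ell(Q)^\nu\mu(Q)\le a_Q(\mu)\le\ell(Q)^\nu\mu(3Q)$.

For $\tau_*\le\tau\le1$, the set $\mathcal T_\tau(\mu)$ contains $G$, has at most $\mathcal N(\tau)$ elements, and is contained in $\mathcal D=\{Q:\ell(Q)^\nu\ge\tau_*\}$. Put $n=|\mathcal D|$. We take $A$ large enough that $\Lambda$ exceeds every constant needed below, and that $n+1$ and $1/\tau_*$ are at most $e^{\Lambda/100}$. Note that $\varepsilon\ge\tau_*$.

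The *leaves* of $\mu$ at threshold $\tau$ are the maximal cubes that do not belong to $\mathcal T_\tau(\mu)$. They partition $G$, and their parents belong to $\mathcal T_\tau(\mu)$. Since $a_Q(\mu)<\tau$ on leaves,

$$\sum_{\rm leaves}\ell(Q)^\nu\mu(Q)\le\tau\mathcal N(\tau),\qquad\sum_{\rm leaves}\ell(Q)^{2\nu}\mu(Q)^2\le\tau^2\mathcal N(\tau).\tag{3}$$

### A.2 The Closest Competitors Use Few Cubes

Fix $\tau\in[\tau_*,1]$. Put $b=\tau/(2\Lambda)$ and $M=C_1\Lambda^2\mathcal N(\tau)$, with $C_1$ a large constant.

**Lemma A.1.** *Let $w\colon\mathcal K\to\mathbb R$ be any fixed offset, and let $h(r)=\max_\mu[\langle r,\mu\rangle+w(\mu)]$. Let $W(r)$ be the union of the sets $\mathcal T_\tau(\mu)$ over those $\mu$ with $\langle r,\mu\rangle+w(\mu)\ge h(r)-b$. Then $\Pr(|W(r)|>M)\le e^{-\Lambda}$.*

*Proof.* For $I\subset\mathcal D$ with $|I|\le\Lambda$, let $f_I=\Lambda^{-1}\sum_{Q\in I}f_Q$. Then $f_I\ge0$ and $\|f_I\|\le C$. Call $I$ *compatible* with a function $y$ if $I\subset W(y-f_I)$.

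Let $I\ne\emptyset$ be compatible with $y$, and put $x=y-f_I$. Some behavior within $b$ of the optimum for $x$ has $a_Q\ge\tau$ for a cube $Q\in I$. Hence

$$h(y)\ge h(x)-b+\tau/\Lambda=h(x)+b.$$

Let $\mu_y$ be a maximizer for $y$, chosen by a fixed rule. Since $h(y)\le h(x)+\langle f_I,\mu_y\rangle$, we get $\sum_{Q\in I}a_Q(\mu_y)\ge\tau/2$.

So $I$ contains a cube $Q$ with $a_Q(\mu_y)\ge\tau/(2\Lambda)$. There are at most $2\Lambda\mathcal N(\tau)$ such cubes, and they are determined by $y$. Moreover, $I\setminus\{Q\}$ is compatible with $y-f_Q/\Lambda$. By induction, at most $(2\Lambda\mathcal N(\tau))^\Lambda$ sets of size $\Lambda$ are compatible with any given $y$.

By (F2) with $u=C\Lambda$,

$$\Pr(I\subset W(r))\le e^{C\Lambda}\Pr(I\text{ is compatible with }r)+e^{-\Lambda^2}.$$

Summing over the at most $n^\Lambda\le e^{\Lambda^2}$ sets of size $\Lambda$ gives

$$\mathbb E\binom{|W(r)|}{\Lambda}\le(C\Lambda\mathcal N(\tau))^\Lambda.$$

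When $|W(r)|>M$, this binomial coefficient is at least $(M/\Lambda)^\Lambda$. Markov's inequality concludes. ∎

We use the lemma through random bonuses. For $v\in\mathbb N^{\mathcal D}$, write $v(I)=\sum_{Q\in I}v_Q$ and $|v|=v(\mathcal D)$. Let $\Pi_\lambda\in\mathbb N^{\mathcal D}$ have independent Poisson coordinates of mean $\lambda$, independent of everything else. For Lipschitz $F$,

$$\frac{d}{d\lambda}\mathbb EF(\Pi_\lambda)=\sum_{Q\in\mathcal D}\mathbb E\big[F(\Pi_\lambda+e_Q)-F(\Pi_\lambda)\big].\tag{4}$$

Put $\lambda_0=\varepsilon/(bM)$ and

$$\Gamma(r)=\mathbb E_\Pi\max_{\mu\in\mathcal K}\big[\langle r,\mu\rangle+b\,\Pi_{\lambda_0}(\mathcal T_\tau(\mu))\big]-\max_{\mu\in\mathcal K}\langle r,\mu\rangle.$$

Consider the offset $w(\mu)=b\,\Pi_\lambda(\mathcal T_\tau(\mu))$. Adding $e_Q$ to $\Pi_\lambda$ raises the maximum by at most $b$, and only if $Q\in W(r)$. By (4), $\Gamma(r)\le b\int_0^{\lambda_0}\mathbb E_\Pi|W(r)|\,d\lambda$. Applying Lemma A.1 conditionally on $\Pi_\lambda$, and using $|W(r)|\le n$, we obtain

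$$\mathbb E(\Gamma-\varepsilon)_+\le\varepsilon\, n\,e^{-\Lambda}.\tag{5}$$

### A.3 Committing to a Small Region

The next lemma applies even when the remaining uncertainty is much larger than $b$, so that the optimal behavior cannot be identified.

**Lemma A.2.** *Let $b,\varepsilon,M>0$, let $\Lambda$ exceed an absolute constant, and let $\mathcal D$ be a set of size $n\le e^\Lambda-1$. Let $(X_\mu)$ be a finite Gaussian vector with arbitrary means and with variances at most*

$$\sigma^2=b\max(b,\varepsilon)/\Lambda^4.$$

*Assign a set $\mathcal T(\mu)\subset\mathcal D$ to each index $\mu$. Put $\lambda_0=\varepsilon/(bM)$ and*

$$H_\lambda(v)=\mathbb E\max_\mu\big[X_\mu+b\,(v+\Pi_\lambda)(\mathcal T(\mu))\big].$$

*Assume that*

$$H_{\lambda_0}(0)\le H_0(0)+3\varepsilon.\tag{6}$$

*Then there is a deterministic set $U\subset\mathcal D$ with $|U|\le30M$ such that*

$$\Pr\Big(\max_{\mu:\,\mathcal T(\mu)\subset U}X_\mu<\max_\mu X_\mu-\varepsilon/\Lambda\Big)\le3e^{-\Lambda}.$$

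*Proof.* Let $Y=\max_\mu X_\mu$ and $u=\lceil12\varepsilon/b\rceil$. Define

$$\Psi(v)=\min_{0\le\lambda\le\lambda_0}\big[H_\lambda(v)-15bM\lambda\big].$$

The function $H_\lambda(v)$ is nondecreasing in $\lambda$ and $v$, and $H_\lambda(v)\le H_\lambda(0)+b|v|$. Monotonicity in $\lambda$ and (6) give

$$\Psi(v)\ge H_0(v)-15\varepsilon,\qquad\Psi(0)\le\mathbb EY-12\varepsilon.\tag{7}$$

*Step 1: small containers.* Let $|v|<u$, so that $b|v|<12\varepsilon$. Then

$$H_{\lambda_0}(v)-15\varepsilon\le H_0(0)+b|v|-12\varepsilon<H_0(v).$$

The minimum defining $\Psi(v)$ is therefore attained at some $\lambda>0$. The derivative there is nonpositive, so (4) gives

$$\sum_Q\big[H_\lambda(v+e_Q)-H_\lambda(v)\big]\le15bM.$$

Each term is nonnegative and is at least $\Psi(v+e_Q)-\Psi(v)$. Consequently the *container*

$$U(v)=\{Q:\Psi(v+e_Q)-\Psi(v)>b/2\}$$

has at most $30M$ elements.

*Step 2: fingerprints.* Given $\mu$, start from $v=0$. While $|v|<u$ and $\mathcal T(\mu)\not\subset U(v)$, add $e_Q$ to $v$ for some $Q\in\mathcal T(\mu)\setminus U(v)$. There are two possible outcomes. Either $\mathcal T(\mu)\subset U(v)$ with $|v|<u$, or we reach a *long* fingerprint, which satisfies

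$$|v|=u,\qquad\operatorname{supp}v\subset\mathcal T(\mu),\qquad\Psi(v)\le\Psi(0)+bu/2.$$

*Step 3: long fingerprints rarely win.* For a long fingerprint $v$, let $Y_v=\max\{X_\mu:\operatorname{supp}v\subset\mathcal T(\mu)\}$. By (7),

$$\mathbb EY_v+bu\le H_0(v)\le\mathbb EY+3\varepsilon+bu/2.$$

Since $bu\ge12\varepsilon$, this gives $\mathbb E(Y-Y_v)\ge bu/4$. The variable $Y-Y_v$ is a $2\sigma$-Lipschitz function of a standard Gaussian vector, and $b^2u\ge\Lambda^4\sigma^2$. By (F3),

$$\Pr(Y=Y_v)\le\exp\Big(-\frac{b^2u^2}{128\sigma^2}\Big)\le\exp\Big(-\frac{u\Lambda^4}{128}\Big).$$

There are at most $e^{\Lambda u}$ long fingerprints. So, except with probability $e^{-\Lambda}$, a maximizer $\mu$ satisfies $\mathcal T(\mu)\subset U(v)$ for some $|v|<u$.

*Step 4: choosing one container.* If $u=1$, the only container is $U(0)$ and we are done. Otherwise $b<12\varepsilon$, so $\sigma^2\le12b\varepsilon/\Lambda^4$. For $t=\varepsilon/(2\Lambda)$,

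$$\frac{t^2}{2\sigma^2}\ge\frac{\Lambda^2\varepsilon}{96b}\ge\frac{\Lambda^2(u-1)}{1152}\ge2\Lambda(u-1).$$

There are at most $(n+1)^{u-1}\le e^{\Lambda(u-1)}$ containers. Choose the container $U$ whose restricted maximum has the largest mean, and call this mean $y$.

By (F3) and a union bound, no container has restricted maximum above $y+t$, except with probability $e^{-\Lambda}$. The restricted maximum of $U$ is at least $y-t$, except with probability $e^{-\Lambda}$. Together with Step 3, this proves the lemma. ∎

### A.4 Proof of Theorem 3.3

**The encoder.** Let $\theta=\tau_*^{-1/J}$ and $\tau_i=\theta^{-i}$ for $0\le i\le J$. Let $b_i,M_i,\Gamma_i$ be the quantities of Appendix A.2 at threshold $\tau_i$. We construct sets $U_i\subset\mathcal D$ and nonempty families

$$\mathcal K_i=\{\mu\in\mathcal K_{i-1}:\mathcal T_{\tau_i}(\mu)\subset U_i\},$$

starting from $\mathcal K_0=\mathcal K$ and $U_0=\{G\}$. Note that $\mathcal T_1(\mu)=\{G\}$ for every $\mu$.

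Block $i$ measures the integrals of $r$ against a basis of $\mathcal P$, on every cube lying $L_i\ge1$ levels below a cube of $U_{i-1}$. Let $\mathcal F_i$ be the information in the first $i$ blocks.

Fix $\mu\in\mathcal K_{i-1}$. Subdivide each of its leaves at threshold $\tau_{i-1}$ a further $L_i-1$ times. This gives a partition of $G$ into measured cubes $Q'$. If the features annihilate $f$, then $\operatorname{proj}_{Q'}f=0$ on each of them. By (F1), (F4), Cauchy–Schwarz and (3),

$$\operatorname{Var}(\langle r,\mu\rangle\mid\mathcal F_i)\le C\sum_{Q'}\ell(Q')^{2\nu}\mu(Q')^2\le C\,4^{-\nu L_i}\theta^2\tau_i^2\mathcal N(\tau_i).$$

Take the least $L_i\ge1$ for which the right side is at most $b_i\max(b_i,\varepsilon)/\Lambda^4$. Then

$$2^{kL_i}\le C\Big(1+\frac{\theta^2\Lambda^6\tau_i\mathcal N(\tau_i)}{\max(\tau_i,\varepsilon)}\Big)^{k/(2\nu)}.$$

Next, choose $U_i$ among the sets of size at most $30M_i$ that leave $\mathcal K_i$ nonempty. Such sets exist because $|\mathcal T_{\tau_i}(\mu)|\le M_i$. Choose one that maximizes the probability, given $\mathcal F_i$, that

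$$\max_{\mathcal K_{i-1}}\langle r,\mu\rangle-\max_{\mathcal K_i}\langle r,\mu\rangle\le\varepsilon/\Lambda.\tag{8}$$

The last block measures the same moments on the children of all cubes of $U_J$. After padding with zero features, block $i\le J$ has a fixed size of at most $CM_i2^{kL_i}$, and the last block has size at most $CM_J$. This proves (1).

**The loss from restricting the behaviors.** Let

$$\Delta_i=\max_{\mathcal K}\langle r,\mu\rangle-\max_{\mathcal K_i}\langle r,\mu\rangle,\qquad\text{so that}\quad0\le\Delta_i\le2\sup_G|r|.$$

At stage $i$, we apply Lemma A.2 to the law of $(\langle r,\mu\rangle)_{\mu\in\mathcal K_{i-1}}$ given $\mathcal F_i$, with parameters $b_i,M_i$ and sets $\mathcal T_{\tau_i}(\mu)$. The variance condition holds by construction.

Let $\Omega_i\in\mathcal F_i$ be the event that (6) holds at stages $1,\dots,i$, with $\Omega_0$ the sure event. On $\Omega_j$, the conditional probability that (8) fails at stage $j$ is at most $3e^{-\Lambda}$. Since $J\le\Lambda$,

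$$\Pr(\Omega_i\cap\{\Delta_i>\varepsilon\})\le3\Lambda e^{-\Lambda}.\tag{9}$$

At stage $i$, enlarging $\mathcal K_{i-1}$ to $\mathcal K$ in the maximum with bonuses gives

$$H_{\lambda_0}(0)-H_0(0)\le\mathbb E[\Gamma_i+\Delta_{i-1}\mid\mathcal F_i].$$

So failure of (6) forces $\mathbb E[(\Gamma_i-\varepsilon)_++(\Delta_{i-1}-\varepsilon)_+\mid\mathcal F_i]>\varepsilon$. By Markov's inequality, (5), (9) and Cauchy–Schwarz,

$$\Pr(\Omega_{i-1}\setminus\Omega_i)\le ne^{-\Lambda}+C\varepsilon^{-1}(\Lambda e^{-\Lambda})^{1/2}\le e^{-\Lambda/3}.$$

Summing over $i$ and using (9) once more gives $\Pr(\Delta_J>\varepsilon)\le e^{-\Lambda/4}$. Hence $\mathbb E\Delta_J\le\varepsilon+Ce^{-\Lambda/8}\le2\varepsilon$.

**The decoder.** For $\mu\in\mathcal K_J$, the last block determines

$$\sum_Q\int_Q\operatorname{proj}_Qr\,d\mu,$$

where the sum is over the leaves of $\mu$ at threshold $\tau_*$. By (3), this differs from $\langle r,\mu\rangle$ by at most $Z\varepsilon$. Here $Z$ is as in (2), taken over the children of all cubes of $\mathcal D$. Selecting the behavior with the largest estimate gives regret at most $2\varepsilon+2\varepsilon\,\mathbb EZ\le C\varepsilon\sqrt\Lambda$. ∎

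### A.5 Upper Bounds in Theorem 3.2, and Corollary 3.4

**Auto-regressive features.** With behavior dimension $m$, the cubes of side $2^{-j}$ contribute at most $3^k\min(C_02^{jm},2^{-j\nu}/\tau)$ to $\mathcal N(\tau)$. For $m>0$, summing over $j$ gives

$$\mathcal N(\tau)\le C\tau^{-p},\qquad p=\frac m{\nu+m}.$$

Apply Theorem 3.3 with $\tau_*=\varepsilon^{1/(1-p)}$ and accuracy $C\varepsilon$. Substitute $\tau^{-p}$ for $\mathcal N(\tau)$ in (1). Up to constants, the maximized expression is then a power of $\tau$ on each of $[\tau_*,\varepsilon]$ and $[\varepsilon,1]$. Its values at $\tau_*$, $\varepsilon$ and $1$ are of order

$$\varepsilon^{-m/\nu},\qquad\varepsilon^{-p(1+k/(2\nu))},\qquad1.$$

The largest is $\varepsilon^{-1/\alpha}$. Taking $J=\Lambda$ proves the upper bound of Theorem 3.2. Taking $J$ fixed proves Corollary 3.4(1).

For $m=0$, we have $\mathcal N(\tau)\le C\log(2/\tau)$. With $J=\Lambda$, the dimension is at most $\Lambda^C$ and the regret is at most $C\tau_*\Lambda^{3/2}$. This proves part 2.

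For part 3, the same summation gives $\mathcal N\le C\max(\mathcal N_1,\mathcal N_2)$, where

$$\mathcal N_1(\tau)=\tau^{-p},\qquad\mathcal N_2(\tau)=(\eta/\tau)^{k/(\nu+k)}.$$

Assume $\eta>0$. Let $t_i$ solve $t_i\mathcal N_i(t_i)=\varepsilon$, and take $\tau_*=\min(t_1,t_2)$. On $\tau\ge t_1$, the function $\mathcal N_1$ contributes $C\varepsilon^{-1/\alpha}$ to the maximum in (1). On $\tau\ge t_2$, the function $\mathcal N_2$ contributes $C(1+(\eta/\varepsilon)^{k/\nu})$, by the case $m=k$ with $\tau$ and $\varepsilon$ divided by $\eta$.

On $\tau_*\le\tau\le t_i$, the bracket in (1) for $\mathcal N_i$ is bounded, and $\mathcal N_i(\tau)\le\varepsilon/\tau_*=\max(\mathcal N_1(t_1),\mathcal N_2(t_2))$. So this range adds nothing. Thus $d\le\Lambda^C(\varepsilon^{-1/\alpha}+(\eta/\varepsilon)^{k/\nu})$, which proves part 3.

**Linear features.** Measure the moments on all cubes of side $\ell$. This uses $C\ell^{-k}$ features. By (2), the regret is at most $C\ell^\nu\sqrt{\log(2/\ell)}$.

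**Arbitrary codes.** Describe a behavior by the cubes of side $\ell$ that it charges, together with its moments on each of them. Take the moments against a fixed basis of $\mathcal P$ rescaled to the cube, and round them to precision $\ell^{\nu+k}$. This takes $C\ell^{-m}\log(2/\ell)$ bits.

The returns of two behaviors with the same description differ by at most $C\ell^\nu(Z+\sup_G|r|)$. Encoding the description of the optimal behavior therefore gives regret at most $C\ell^\nu\sqrt{\log(2/\ell)}$. ∎

**The data distribution.** The features above integrate $r$ outside $G_0=\phi(S)$, but this can be avoided. Write $r=\mathbb E[r\mid r|_{G_0}]+r^\perp$. The field $r^\perp$ is independent of $r|_{G_0}$ and does not affect returns. Fix a realization of $r^\perp$ for which the regret is at most its average. Each measurement becomes a linear function of $r|_{G_0}$ plus a known constant, which can be dropped. The resulting features have densities with respect to any $\rho$ that charges all of $G_0$.

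## Appendix B. Lower Bounds

### B.1 Building the Environments

**From measures to environments.** It suffices to specify a finite family $\mathcal K$ of finitely supported probability measures. A deterministic environment with two actions can first read the index of a measure in binary while staying at the origin. It then visits the atoms of that measure in turn, for prescribed durations. As $T\to\infty$, its behaviors converge to $\mathcal K$ in total variation. Regrets converge uniformly over encoders, since $\mathbb E\sup_G|r|<\infty$.

**A local choice.** Fix interpolation nodes $y_j\in[0.1,0.3]^k$ for $\mathcal P$, with Lagrange basis $p_j$. Let $\upsilon$ be the uniform distribution on the nodes. For a *site* $x\in[0.5,0.9]^k$, put

$$\omega_x=\delta_x-\sum_jp_j(x)\delta_{y_j}.$$

This measure annihilates $\mathcal P$. For a small constant $\kappa>0$, every $\upsilon+\kappa\omega_x$ is a probability measure. Write $\upsilon_Q$ and $\omega_{Q,x}$ for the copies of these measures in $Q$.

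For distinct cubes of side $\ell$ and any sites $x_Q$, (F4) gives

$$\operatorname{Var}\sum_Qt_Q\langle r,\omega_{Q,x_Q}\rangle\le C\ell^{2\nu}|t|_2^2.\tag{10}$$

Let $\omega_Q$ be the copy for the site $(0.7,\dots,0.7)$, and let $X_Q=\langle r,\omega_Q\rangle$. Testing against bumps at these sites that vanish on the nodes, (F5) gives the reverse inequality. Thus

$$c\ell^{2\nu}\,\mathrm{Id}\preceq\operatorname{Cov}(X)\preceq C\ell^{2\nu}\,\mathrm{Id}.\tag{11}$$

**An $m$-dimensional set of cubes.** Choose nested families with $2^{\lfloor im\rfloor}$ cubes of side $2^{-i}$, for $i\le j$. This is possible because $m\le k$. The last family has $N\asymp\ell^{-m}$ cubes of side $\ell=2^{-j}$.

A measure with at most $\dim\mathcal P+1$ atoms in each of these cubes, and possibly one at the origin, satisfies Definition 3.1 with $C_0=\dim\mathcal P+2$. For $m=1$, take the cubes along an edge of $G$ and visit them in order. The path length is then bounded.

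Throughout, we may assume that $\ell$ is small, by monotonicity in $d$.

### B.2 Resolving a Behavior: the Exponent $\nu/m$

On these $N$ cubes, take

$$\mathcal K=\Big\{\frac1N\sum_Q(\upsilon_Q+\kappa e_Q\omega_Q):e\in\{0,1\}^N\Big\}.$$

After subtracting the common centered term, the return is $\frac\kappa N\sum_Qe_QX_Q$. By (11), its expected maximum is at least $c\ell^\nu$.

A $d$-bit code selects among $2^d$ centered Gaussian returns, each of variance at most $C\ell^{2\nu}/N$. It earns at most $C\ell^\nu\sqrt{d/N}$. For $d\le cN$, its regret is therefore at least $c\ell^\nu$.

Now consider an auto-regressive encoder with $d\le N/2$, and let $\hat X=\mathbb E[X\mid z]$. Its regret is at least

$$\frac\kappa N\sum_Q\mathbb E\big[(X_Q)_+-(\hat X_Q)_+\big],$$

and each term is nonnegative conditionally on $z$.

By (F1), conditioning subtracts from $\operatorname{Cov}(X)$ a positive semidefinite matrix of rank at most $d$. The posterior covariance thus has trace at least $cN\ell^{2\nu}$, and diagonal entries at most $C\ell^{2\nu}$. So, for every $z$, at least $c'N$ coordinates have posterior variance at least $c'\ell^{2\nu}$.

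By Chebyshev's inequality, for large $C'$, the expected number of coordinates with $|\hat X_Q|>C'\ell^\nu$ is at most $c'N/2$. A coordinate with posterior variance at least $c'\ell^{2\nu}$ and $|\hat X_Q|\le C'\ell^\nu$ contributes at least $c\ell^\nu$ to the conditional sum. The regret is again at least $c\ell^\nu$.

Taking $N\asymp d$ gives the lower bound $cd^{-\nu/m}$ for both types of encoder.

### B.3 Breaking Ties: the Exponent $2\nu(\nu+m)/(m(2\nu+k))$

We use two inequalities.

- *Sudakov minoration* (Ledoux and Talagrand, 1991). There is an absolute constant $\chi\in(0,1)$ such that $j$ vectors $u$ at mutual distances at least $1$ satisfy $\mathbb E\max_u\langle\xi,u\rangle\ge4\chi\sqrt{\log j}$, for standard Gaussian $\xi$.
- *Talagrand's convex concentration* (Ledoux, 2001, Chapter 4). A convex $1$-Lipschitz function of independent blocks, each taking values in a set of diameter at most $\delta$, exceeds its median by $t$ with probability at most $2e^{-t^2/(4\delta^2)}$.

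**Behaviors.** Place a regular grid of $D=s^k$ sites in each of the $N$ cubes, where

$$s=\lfloor c_0(N/\log N)^{1/(2\nu)}\rfloor$$

and the small constant $c_0$ is chosen last. A word $w\in\{1,\dots,D\}^N$ selects one site per cube. It defines a behavior and a unit vector:

$$\mu_w=\frac1N\sum_Q(\upsilon_Q+\kappa\omega_{Q,w_Q}),\qquad u_w=\frac1{\sqrt N}\sum_Qe_{Q,w_Q}\in\mathbb R^{ND}.$$

Take disjoint bumps $\psi_i$ at scale $\ell/s$, each equal to $1$ at one site and to $0$ at all other sites and nodes. By (F5), for small $c$, the map $t\mapsto c(\ell/s)^\nu\sum_it_i\psi_i$ is a contraction into the Cameron–Martin space. We may therefore write

$$r=r_0+c(\ell/s)^\nu\sum_i\xi_i\psi_i,$$

where $\xi$ is standard Gaussian and $r_0$ is an independent centered Gaussian field.

After subtracting the common term $\frac1N\sum_Q\langle r,\upsilon_Q\rangle$, the return of $w$ is

$$Y_w+\sigma\langle\xi,u_w\rangle,\qquad\sigma=c\kappa(\ell/s)^\nu/\sqrt N.$$

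Here $Y$ is a centered Gaussian vector determined by $r_0$, and $\operatorname{Var}Y_w\le C\ell^{2\nu}/N$ by (10). We give $r_0$ to the encoder for free, and assume $d\le\chi^2ND/64$.

**Step 1: a code that no subspace captures.** Put $q=(ND)^3$, so that $\log q\asymp\log N$. Draw at most $e^{c_1N}$ independent uniform words, with $c_1$ a small absolute constant. We claim that, with positive probability, both of the following hold.

- (a) The vectors $u_w$ are at mutual distances at least $1$.
- (b) For every subspace $E$ of dimension at most $d$, at most $q$ words satisfy $|\operatorname{proj}_Eu_w|>\chi$.

Two words agree in more than $N/2$ positions with probability at most $2^ND^{-N/2}\le2^{-N}$. A union bound gives (a) with probability tending to $1$.

For (b), the random vector $u_w$ has a mean of squared norm $1/D$ and covariance at most $\mathrm{Id}/(ND)$. For fixed $E$ and large $N$, therefore,

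$$\mathbb E|\operatorname{proj}_Eu_w|^2\le\frac1D+\frac d{ND}\le\frac{\chi^2}{32}.$$

The median of $|\operatorname{proj}_Eu_w|$ is thus at most $\chi/4$. By convex concentration, $\Pr(|\operatorname{proj}_Eu_w|>\chi/2)\le2e^{-cN}$. For small $c_1$, the probability that $q$ words exceed $\chi/2$ is at most $e^{-q}$.

The projections of rank at most $d$ have a $\chi/2$-net, in operator norm, of size $e^{C(ND)^2}$. A union bound over this net proves (b) with probability tending to $1$.

Fix such a code of size $R^I$, where $R=2q^{A'}$, $I=\lfloor c_1N/\log R\rfloor$, and $A'$ is an absolute integer constant chosen below. Every subcode inherits (a) and (b).

**Step 2: a subcode with many near-ties.** Let $F(i)$ be the expected maximum of $Y$ over a uniformly random subcode of size $R^i$. Then $F(0)=0$ and $F(I)\le C\ell^\nu$. So for some $i<I$,

$$F(i+1)-F(i)\le t:=C\ell^\nu\log R/N.$$

Split a random subcode of size $R^{i+1}$ at random into $R$ equal groups. By averaging, for some fixed subcode and splitting, the maximum of $Y$ exceeds the average of the group maxima by at most $t$ in expectation. The behaviors of this subcode form our environment.

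Order its values as $Y_{(1)}\ge Y_{(2)}\ge\cdots$. At least half of the groups have maximum at most $Y_{(R/2)}$. Hence

$$\mathbb E[Y_{(1)}-Y_{(R/2)}]\le2t.\tag{12}$$

**Step 3: the optimal return.** Condition on $r_0$ and put

$$\Xi=\max_j\big[Y_{(j)}-Y_{(1)}+4\chi\sigma\sqrt{\log j}\big].$$

Apply Sudakov minoration to the first $j$ words, for each $j$. By (a), the conditional expected optimal return is at least $Y_{(1)}+\Xi$.

**Step 4: the encoder's return.** Given $r_0$, the encoder makes $d$ adaptive linear measurements of $\xi$. By orthogonalizing them, and replacing redundant ones, we may assume they are $\zeta_i=\langle\xi,v_i\rangle$ with $v_1,\dots,v_d$ orthonormal. Each $v_i$ is determined by $\zeta_1,\dots,\zeta_{i-1}$, and the $\zeta_i$ are independent standard Gaussians. The encoder earns at most

$$\mathbb E\max_w\Big[Y_w+\sigma\sum_i\zeta_i\langle v_i,u_w\rangle\Big].$$

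Split the inner sum as $S_w+S'_w$. The part $S_w$ contains the indices $i$ with $\sum_{j\le i}\langle v_j,u_w\rangle^2\le\chi^2$. This condition is decided before $\zeta_i$ is observed, so $\mathbb Ee^{\lambda S_w}\le e^{\lambda^2\chi^2/2}$. Using the ordering of the $Y_w$, for $x\ge0$,

$$\Pr\big(\exists j:S_{(j)}>2\chi\sqrt{\log j}+x\big)\le\sum_jj^{-2}e^{-x^2/(2\chi^2)}.$$

Since $Y_{(j)}-Y_{(1)}\le0$, this yields

$$\mathbb E\max_w[Y_w+\sigma S_w]\le Y_{(1)}+\Xi/2+C\sigma.$$

The part $S'_w$ vanishes outside the event $E_w=\{\sum_{j\le d}\langle v_j,u_w\rangle^2>\chi^2\}$. By (b), $\sum_w\Pr(E_w)\le q$. Condition on the first index at which the threshold is exceeded, which is known before the corresponding measurement. The remaining squared coefficients sum to at most $1$, so

$$\mathbb E[\mathbf 1_{E_w}e^{\lambda S'_w}]\le\Pr(E_w)\,e^{\lambda^2/2}.$$

Thus $\mathbb Ee^{\lambda\max_wS'_w}\le(q+1)e^{\lambda^2/2}$ for $\lambda>0$. It follows that $\mathbb E\max_wS'_w\le\sqrt{2\log(q+1)}$.

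**Step 5: comparison.** Combine Steps 3 and 4, and bound $\Xi$ from below by taking $j=R/2$. By (12), the regret is at least

$$\tfrac12\mathbb E\Xi-C_2\sigma\sqrt{\log q}\ \ge\ \big(2\chi\sqrt{A'}-C_2\big)\sigma\sqrt{\log q}-t,$$

where $C_2$ is absolute. Choose $A'$ so that the factor in parentheses is at least $1$. We have

$$\sigma\sqrt{\log q}\ge c\,c_0^{-\nu}\ell^\nu\frac{\log N}N,\qquad t\le C\ell^\nu\frac{\log N}N.$$

For small $c_0$, the regret is therefore at least $c\ell^\nu/N\asymp N^{-(\nu+m)/m}$. This holds whenever $d\le cN(N/\log N)^{k/(2\nu)}$. Together with Appendix B.2, it proves the auto-regressive lower bound. ∎

### B.4 Linear Features: the Exponent $\nu/k$

Use all $D=\ell^{-k}$ cubes of side $\ell$, and take

$$\mathcal K=\{\upsilon_Q+\kappa e\,\omega_Q:\ \ell(Q)=\ell,\ e\in\{0,1\}\}.$$

Each behavior has boundedly many atoms, so this environment has behavior dimension $m$ for every $m$. The best return in $Q$ is $V_Q=\langle r,\upsilon_Q\rangle+\kappa(X_Q)_+$.

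**Most cubes are unresolved.** For a linear encoder, $\hat X=\mathbb E[X\mid z]$ is a centered Gaussian vector. Its covariance has rank at most $d$ and is dominated by that of $X$, so its trace is at most $Cd\ell^{2\nu}$.

Call $Q$ *resolved* if $\operatorname{Var}\hat X_Q>\ell^{2\nu}/(4\log D)$. If $d\le c_2D/\log D$, at most $Cc_2D$ cubes are resolved. Every unresolved $X_Q$ has posterior variance at least $c\ell^{2\nu}$. Except with probability $2/D$, all unresolved cubes satisfy $|\hat X_Q|\le\ell^\nu$.

**An unresolved cube often wins.** Let $E_Q$ be the event that $V_Q$ is the strict maximum. Ties have probability zero. Call $Q$ *central* if it lies in $[1/4,3/4)^k$.

The field has full support in the continuous functions on $[0,1]^k$. So, with positive probability, it is uniformly within $1/10$ of a fixed bump of height $1$ supported in the central region. Hence $\sum_{Q\text{ central}}\Pr(E_Q)\ge c$, uniformly for small $\ell$.

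For central $Q$, the event $E_Q$ implies that $Q$ beats all its lattice translates by vectors of sup-norm less than $1/4$. Extend $V$ to the whole lattice. By stationarity, the latter event has the same probability for every cube. It occurs for at most one cube in $[0,1/4)^k$. Thus $\Pr(E_Q)\le4^k/D$ for central $Q$. For small $c_2$, we conclude that

$$\sum_{Q\text{ unresolved}}\Pr(E_Q)\ge c.$$

Let $t=\ell^\nu/\sqrt{\log D}$. Take a bump $f$ supported in $Q$ and equal to $t$ on its copy of $[0.1,0.9]^k$. By (F5), $\|f\|^2\le C/\log D$. By (F2) with constant $u$,

$$\Pr(E_Q)\le C\Pr\Big(V_Q>\max_{Q'\ne Q}V_{Q'}+t\Big)+D^{-2}.$$

The events on the right are disjoint as $Q$ varies. So, with probability at least a constant $c_3>0$, some unresolved cube wins by more than $t$.

**Conclusion.** If the decoder selects $(\hat Q,\hat e)$, its regret is

$$\mathbb E\big[\max_QV_Q-V_{\hat Q}\big]+\kappa\,\mathbb E\big[(X_{\hat Q})_+-\hat eX_{\hat Q}\big].$$

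Both integrands are nonnegative.

Suppose first that $\hat Q$ is unresolved with probability at least $c_3/2$. Then, with probability at least $c_3/4$, the variable $X_{\hat Q}$ has posterior mean at most $\ell^\nu$ in absolute value and posterior variance at least $c\ell^{2\nu}$. The second term is then at least $c\ell^\nu$.

Otherwise, with probability at least $c_3/2$, the cube $\hat Q$ is resolved while an unresolved cube wins by more than $t$. The first term is then at least $c_3t/2$.

Taking $D\asymp d\log d$ gives regret at least $c(d\log d)^{-\nu/k}/\sqrt{\log d}$. This completes the proof of Theorem 3.2. ∎
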